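# The Price of Honesty in Opaque Selling with Finite Inventories

Claude

*Autonomous unpublished manuscript*

**Abstract**

An honest seller withdraws an opaque good (OG) as soon as one of its components sells out. Liu, Xiao and Zhang (2021) impose this rule in their model of opaque selling and leave its cost unquantified. We determine the worst-case cost in that model, with time-homogeneous Poisson demand for substitutable products, when every good starts with at least $c$ units and every OG has at most $d$ components. In the worst case, the optimal honest revenue is a fraction $1-1/c+\Theta(1/(cd))$ of the optimal revenue without the rule. Its worst-case fraction of the fluid bound is $\mathbb E[\min\{\mathrm{Poisson}(c),c-1\}]/c+\Theta(1/(cd))$. The implied constants are absolute, and for $c=1$ the two fractions are exactly $1/d$ and $(1-e^{-d})/d$. Thus one unit per good gives no constant guarantee as $d$ grows. Two units secure $43.2\%$ of the fluid bound, and no larger constant holds for all $d$. If preferences may vary over time, the first fraction is exactly $1-1/c$ for all $c,d\ge2$. Finally, under the Unique Games Conjecture and with $d$ unbounded, approximating the optimal honest revenue within any constant factor above $1-1/c$ is NP-hard.

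**Keywords:** Opaque Selling; Honesty Constraint; Fluid Approximation; Worst-Case Analysis.

## 1 Introduction

The buyer of an opaque good pays for one item from an advertised list, and the seller picks the item. Since she cannot see the inventory, the seller could keep advertising items that he no longer has. Liu et al. (2021) forbid this through an *honesty constraint*: an OG may be offered only while all its components are in stock. They remark that a seller would probably gain by breaking the rule. They also prove that a policy based on a fluid control problem is asymptotically optimal when the demand and inventories of a fixed instance grow together. The constraint has no effect on the fluid problem, so that analysis does not reveal its cost.

A stylized example shows that the cost can be large. A seller has three room types, A, B and C. There is ample demand for the OG $\{A,B,C\}$ at price 1, and no other demand.

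- With one room of each type, a seller who ignores the rule earns 3. An honest seller earns 1, because his first sale ends the offer.
- With two rooms of each type, the first seller earns 6. The honest seller assigns A, B, C and one more room, and earns 4.

In this example the seller loses the last unit of almost every good. On the other hand, the OG pools the three inventories, which protects him against random demand.

The example raises three questions. Can honesty cost more than the last units? Can an instance deny the seller both the last units and the benefit of pooling? When the last units can be sold honestly, can an efficient algorithm find out how? Let $c$ be a lower bound on the initial inventories and $d$ an upper bound on the number of components of an OG. Our answers are as follows.

First, the example is essentially the worst case (Theorem 1). Any policy that ignores the rule can be converted into an honest policy that retains a fraction $1-1/c+1/(8cd)$ of its expected revenue. No conversion can guarantee more than $1-1/c+1/(cd)$, and this value is attainable when $c=1$. For $c,d\ge 2$, the term of order $1/(cd)$ disappears if preferences may vary over time (Proposition 1).

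Second, the loss of the last units and the loss from random demand can both occur in full (Theorem 2). A policy that holds each last unit until shortly before the deadline earns a fraction $\rho_c+1/(8cd)$ of the fluid bound, where $\rho_c=\mathbb E[\min\{\mathrm{Poisson}(c),c-1\}]/c$. This guarantee does not depend on the number of goods or products. We construct instances showing that no policy can guarantee more than $\rho_c+16/(cd)$. This settles, up to the constant in the last term, how far the asymptotic optimality theorem of Liu et al. (2021) can be strengthened in terms of $c$ and $d$.

Third, under the Unique Games Conjecture and with $d$ unbounded, the factor $1-1/c$ is also a computational barrier, even when the benchmark is the honest optimum (Theorem 3).

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4, 5 and 6 treat the three questions in turn, and Section 7 concludes. The proofs are in the Appendix.

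## 2 Literature Review

Research on opaque selling has mostly examined its value for price discrimination (Fay and Xie, 2008; Elmachtoub and Hamilton, 2021). Xiao and Chen (2014) study dynamic control with two goods. Liu et al. (2021) allow many goods and OGs, and theirs is the model we analyze. Sailer et al. (2026) study a different kind of honesty, the accuracy of displayed service probabilities, mainly by computation. We know of no earlier worst-case analysis of the requirement that all components be in stock.

Finite-inventory guarantees are known for two neighboring models. A *flexible product* can be sold as long as one way of serving it remains (Gallego and Phillips, 2004; Zhu and Topaloglu, 2024). When each sale uses one unit and demand is time-homogeneous, the worst-case ratio to the fluid bound is the classical constant $\mathbb E[\min\{\mathrm{Poisson}(c),c\}]/c$; see Yan (2011) and Ma et al. (2021). A *network product* requires up to $d$ resources and consumes all of them. For such products, $(1-e^{-d})/d$ is a standard guarantee under time-homogeneous demand (Marinkovic et al., 2024). Ma et al. (2024) show that it can be beaten under Poisson arrivals when $d\ge2$.

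An honest OG requires all its components but consumes only one, so neither set of guarantees applies. Our lower bound for $c=1$ in Theorem 2 follows the standard network argument. In our setting, however, $(1-e^{-d})/d$ is exactly tight.

We borrow several tools. Lemma 1 is the sub-assortment sampling of Feng et al. (2024). The conversion for $c=1$ uses first-fit coloring. Giving every level of a construction the same total value is a familiar device in pricing lower bounds (Briest et al., 2010). Theorem 3 reduces from a hardness theorem of Svensson (2013). With unit inventories, honest sequences of sales correspond to semi-induced matchings, for which Chalermsook et al. (2013) prove polynomial-factor hardness. The interest of Theorem 3 therefore lies in $c\ge2$.

## 3 Model Formulation

### 3.1 Problem Description

There are $m$ physical goods, and good $i$ starts with $Q_i\ge1$ units. Product $j\in\mathcal N$ has a nonempty set $A_j$ of components and a price $r_j\ge0$. Each physical good is itself a product, and $r_j\le\max_{i\in A_j}r_i$. A sale of $j$ is fulfilled at once with one unit of a component chosen by the seller.

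We normalize the horizon to $[0,1]$. Customers arrive as a Poisson process of rate $\lambda$. A customer who is offered $S\subseteq\mathcal N$ buys $j$ with probability $P_j(S)$, which is zero for $j\notin S$. Our guarantees use one further assumption of Liu et al. (2021), substitutability:
$$P_j(S)\ge P_j(S')\qquad\text{whenever } j\in S\subseteq S'. \tag{1}$$

An *honest* policy offers $j$ only if every good in $A_j$ is in stock. An *unrestricted* policy offers $j$ only if some good in $A_j$ is in stock. Customers choose according to the same probabilities in both cases. Let $V^*$ and $V^u$ be the two optimal expected revenues. Policies may randomize and keep private records, which does not change the optimal value of either Markov decision process.

All our constructions have *independent demand*: each customer wants one product and buys it if it is offered. Such demand also satisfies the assumption of Liu et al. (2021) that total demand increases with the offer set. A physical good whose demand we do not specify has price 2 and no demand. It could instead be given a vanishing positive demand, since the values are continuous in the demand rates.

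### 3.2 Benchmarks and Virtual Sales

Let $\mathcal D$ be the convex hull of the demand vectors $\lambda P(S)$, $S\subseteq\mathcal N$. Write $x_{ij}$ for the sales of product $j$ fulfilled with good $i\in A_j$. The fluid problem (17)–(21) of Liu et al. (2021) is equivalent to
$$R^*=\max_{x\ge0}\Big\{\sum_{i,j}r_jx_{ij}\;:\;\sum_jx_{ij}\le Q_i\ \ \forall i,\quad \Big(\sum_ix_{ij}\Big)_{j\in\mathcal N}\in\mathcal D\Big\}. \tag{2}$$
The expected sales of any unrestricted policy are feasible in (2), so $V^*\le V^u\le R^*$.

For integers $c,d\ge1$, define
$$\eta(c,d)=\inf\frac{V^*}{V^u},\qquad \gamma(c,d)=\inf\frac{V^*}{R^*}.$$
Both infima range over all instances with $R^*>0$, $Q_i\ge c$ for all $i$, and $|A_j|\le d$ for all $j$. Let $\Pi_s$ denote a Poisson variable with mean $s$, so that $\rho_c=\mathbb E[\min\{\Pi_c,c-1\}]/c$.

Substitutability allows the seller to reduce the demand for each product separately.

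**Lemma 1** (Feng et al., 2024). *If $0\le\mu\le\mu'$ and $\mu'\in\mathcal D$, there is a random offer set $S\subseteq\{j:\mu_j>0\}$ with $\mathbb E[\lambda P(S)]=\mu$. In particular, $\mu\in\mathcal D$.*

We describe policies through *virtual processes*. A virtual process is a Markov jump process with bounded, possibly time-dependent rates. Some of its jumps are *requests* of a type $(i,j)$ with $i\in A_j$, and each request is either *accepted* or *skipped*. Let $\mu_{ij}(t)$ be the rate of accepted requests of type $(i,j)$ in the current state.

**Lemma 2.** *Suppose that at all times*

*(a) $(\sum_i\mu_{ij}(t))_j\in\mathcal D$, and*

*(b) $\mu_{ij}(t)>0$ only if every good $h\in A_j$ has had fewer than $Q_h$ accepted requests.*

*Then there is an honest policy whose sales have the same law as the accepted requests.*

## 4 The Revenue Cost of Honesty

### 4.1 A Two-Phase Policy

Fix an unrestricted Markov policy. We call a simulated run of it the *shadow*, and let $x_{ij}$ be its expected sales. The seller stays honest if he copies the shadow but skips one of its $Q_i$ possible sales of each good $i$. Choosing that sale uniformly retains a fraction $1-1/Q_i$ of the revenue.

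To do better, he needs time at the end to sell the units he has saved. Running the shadow faster creates this time but forces him to skip more sales. The next policy makes the same skips serve both purposes.

**Definition 1 (Two-Phase Policy).** *Let $d\ge2$ and $\varepsilon=(\ln2)/(cd)$. Independently for each good $i$, draw a set $K_i\subseteq\{1,\dots,Q_i\}$ by including each element independently with probability $\varepsilon$, conditioned on $K_i\ne\emptyset$.*

- *During $[0,1-\varepsilon]$, run the entire shadow at speed $1/(1-\varepsilon)$ and treat its sales as requests. Skip its $k$th sale of good $i$ if and only if $k\in K_i$.*
- *During $(1-\varepsilon,1]$, generate requests of type $(i,j)$ at rate $c\,x_{ij}/Q_i$. Accept such a request if and only if no earlier request of this phase was for a good in $A_j$.*

For small $\varepsilon Q_i$, the first phase skips a fraction of about $1/Q_i+\varepsilon/2$ of the sales of good $i$. Freeing a window of length $\varepsilon$ therefore costs only about $\varepsilon/2$, and the second phase recovers more than that.

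### 4.2 The Worst-Case Ratio

**Theorem 1.** *For all $c,d\ge1$,*
$$1-\frac1c+\frac1{8cd}\;\le\;\eta(c,d)\;\le\;1-\frac1c+\frac1{cd}.$$
*The upper bound is an equality if $c=1$ or $d=1$. In particular, $\eta(1,d)=1/d$.*

The second phase relies on the demand from earlier in the season still being present at the end. The next result shows that this is necessary for $c\ge2$. Let $\tilde\eta(c,d)$ be defined like $\eta(c,d)$, but allow choice probabilities that are piecewise constant in time and satisfy (1) at each time.

**Proposition 1.** *For all $d\ge1$, $\tilde\eta(1,d)=1/d$. For all $c,d\ge2$, $\tilde\eta(c,d)=1-1/c$.*

With time-varying preferences and $c\ge2$, OGs of two components thus make honesty as costly as OGs of any size.

## 5 The Fluid Gap under Honesty

### 5.1 A Reserve Policy

**Definition 2 (Reserve Policy).** *Let $x$ be optimal in (2). Generate requests of type $(i,j)$ as independent Poisson processes of rates $x_{ij}$. Add dummy requests, which are always skipped, so that the requests for good $i$ form a Poisson process $N_i$ of rate $Q_i$. Set*
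$$\tau_i=1-\frac1{2dQ_i}.$$
*Accept a request of type $(i,j)$ at time $t$ if and only if all goods in $A_j$ are in stock and either $N_i(t-)\le Q_i-2$ or $t\ge\tau_i$.*

The policy needs one solution of the fluid problem. It never sells the last unit of good $i$ before time $\tau_i$.

**Proposition 2.** *The reserve policy is honest and earns at least $\big(\rho_c+\frac1{8cd}\big)R^*$.*

We have $1-\rho_c=\mathbb P(\Pi_c=c)+\mathbb P(\Pi_c\ge c)/c$. In the $k$-scaled problem of Liu et al. (2021), the relative fluid gap of this policy is therefore at most $(2\pi kc)^{-1/2}+(kc)^{-1}$, however many goods and OGs there are.

### 5.2 A Matching Construction

An instance that matches Proposition 2 must overcome an obstacle. To stop the seller from selling a last unit, that good must appear in valuable OGs. But a good that appears in an OG can also fulfill it, and this pools the demand risk. We separate the two roles by making the shared components of an OG far scarcer than its private component.

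**Definition 3 (Tree Instance).** *Take a complete $B$-ary tree with levels $0,\dots,H-1$. Each node holds $L$ goods with $c$ units each. For each good $i$ at level $\ell$ there is a product with price $B^{-\ell}$ and independent demand of rate $c$. Its components are $i$ and all goods in the eight nearest proper ancestors of the node of $i$, or in all ancestors if there are fewer.*

Each product has at most $8L+1$ components, and each level contributes $cL$ to the fluid revenue. For large $B$, the ancestors hold too little stock to help their descendants. Yet a single stock-out in a node closes the next eight generations below it.

This demand is consistent with risk-neutral customers who expect uniform fulfillment. A customer of product $j$ values its components at $r_j$, assigns a sufficiently negative value to all other goods, and buys when indifferent.

**Proposition 3.** *For $c\ge2$ and $B\ge2$, the tree instance satisfies*
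$$\frac{V^*}{R^*}\le\rho_c+\frac1{cL}+\frac1H+\frac1B+\frac1{2\sqrt B}.$$

### 5.3 The Worst-Case Ratio

**Theorem 2.** *For all $c,d\ge1$,*
$$\rho_c+\frac1{8cd}\;\le\;\gamma(c,d)\;\le\;\rho_c+\frac{16}{cd}.$$
*Moreover, $\gamma(1,d)=(1-e^{-d})/d$.*

Table 1 gives the exact limits as $d\to\infty$. Its first row is the classical constant for a seller who ignores the rule.

**Table 1:** Worst-case ratios when OGs may have any number of components

| $c$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $V^u/R^*$ | 0.632 | 0.729 | 0.776 | 0.825 | 0.875 |
| $V^*/R^*$ | 0 | 0.432 | 0.584 | 0.713 | 0.821 |
| $V^*/V^u$ | 0 | 0.500 | 0.667 | 0.800 | 0.900 |

## 6 A Computational Limit

On a particular instance, an honest seller may be able to sell almost all the last units. We now show that recognizing such instances is hard. We assume the Unique Games Conjecture of Khot (2002). A proof of the conjecture has been announced (OpenAI, 2026), but we keep it as a hypothesis.

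**Theorem 3.** *Assume the Unique Games Conjecture. Fix $c\ge1$ and $0<\delta<1/c$, and let $d$ be unbounded. It is NP-hard to compute a number in $[(1-1/c+\delta)V^*,\,V^*]$. This holds even if every inventory equals $c$, demand is independent, and every product with positive demand has price 1.*

The arrival rates in the reduction are polynomially bounded, so the revenue of a polynomial-time policy can be estimated by simulation. Under the conjecture, no such policy guarantees $(1-1/c+\delta)V^*$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

In the same instances demand is ample, and an unrestricted seller easily sells almost his entire stock. The difficulty comes from honesty alone.

## 7 Concluding Remarks

In the worst case, honesty costs the last unit of each good, apart from a correction of order $1/(cd)$ in the revenue fraction. This loss can come on top of the full loss from random demand. Goods with a single unit are a special danger, because the guarantee then falls like $1/d$.

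Some questions remain open. For $c,d\ge2$ and time-homogeneous demand, we have determined the order of the correction but not its coefficient. The tree instances are large and have widely spread prices, so a narrow price range may allow a better guarantee against the fluid bound. Finally, our comparison holds customer behavior fixed. Customers who learn to distrust the seller could reduce his gain from breaking the rule.

## References

[1] Barlow, R.E. and F. Proschan. 1965. *Mathematical Theory of Reliability.* Wiley.

[2] Briest, P., S. Chawla, R. Kleinberg, and S.M. Weinberg. 2010. Pricing Randomized Allocations. *Proc. SODA.*

[3] Chalermsook, P., B. Laekhanukit, and D. Nanongkai. 2013. Graph Products Revisited: Tight Approximation Hardness of Induced Matching, Poset Dimension and More. *Proc. SODA.*

[4] Choi, K.P. 1994. On the Medians of Gamma Distributions and an Equation of Ramanujan. *Proceedings of the AMS.* 121(1): 245–251.

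[5] Elmachtoub, A.N. and M.L. Hamilton. 2021. The Power of Opaque Products in Pricing. *Management Science.* 67(8): 4686–4702.

[6] Fay, S. and J. Xie. 2008. Probabilistic Goods: A Creative Way of Selling Products and Services. *Marketing Science.* 27(4): 674–690.

[7] Feng, Y., R. Niazadeh, and A. Saberi. 2024. Near-Optimal Bayesian Online Assortment of Reusable Resources. *Operations Research.*

[8] Gallego, G. and R. Phillips. 2004. Revenue Management of Flexible Products. *Manufacturing & Service Operations Management.* 6(4): 321–337.

[9] Khot, S. 2002. On the Power of Unique 2-Prover 1-Round Games. *Proc. STOC.*

[10] Liu, Q., Y. Xiao, and D. Zhang. 2021. Opaque Selling of Multiple Substitutable Products with Finite Inventories. Version of November 17, 2021.

[11] Ma, W., C. MacRury, and J. Zhang. 2024. Online Contention Resolution Schemes for Network Revenue Management and Combinatorial Auctions. arXiv:2403.05378.

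[12] Ma, W., D. Simchi-Levi, and J. Zhao. 2021. Dynamic Pricing (and Assortment) under a Static Calendar. *Management Science.* 67(4): 2292–2313.

[13] Marinkovic, J., J.A. Soto, and V. Verdugo. 2024. Online Combinatorial Assignment in Independence Systems. *Proc. IPCO.*

[14] OpenAI. 2026. The Unique Games Theorem. Preprint, github.com/openai/math.

[15] Sailer, D., R. Klein, and C. Steinhardt. 2026. Honesty is the Best Policy ... or is it? Demand Management for Probabilistic Service Options. arXiv:2610.21351.

[16] Svensson, O. 2013. Hardness of Vertex Deletion and Project Scheduling. *Theory of Computing.* 9. arXiv:1206.3408.

[17] Xiao, Y. and J. Chen. 2014. Evaluating the Potential Effects from Probabilistic Selling of Seasonal Items. *Naval Research Logistics.* 61(8): 604–620.

[18] Yan, Q. 2011. Mechanism Design via Correlation Gap. *Proc. SODA.*

[19] Zhu, W. and H. Topaloglu. 2024. Performance Guarantees for Network Revenue Management with Flexible Products. *Manufacturing & Service Operations Management.* 26(1): 252–270.

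## Appendix: Proofs

**Proof of Lemma 1.** Write $\mu'=\sum_Sp_S\lambda P(S)$ as a convex combination, and write $\mu_j=\theta_j\mu'_j$ with $\theta_j\in[0,1]$. It suffices to treat each vector $(\theta_j\lambda P_j(S))_j$ separately. We may therefore assume $\mu\le\lambda P(S)$ for a single set $S$.

We use induction on the size of $S'=\{j:\mu_j>0\}\subseteq S$. If $S'$ is empty, offer nothing. Otherwise (1) gives $\mu\le\lambda P(S')$. Let
$$a=\min_{j\in S'}\frac{\mu_j}{\lambda P_j(S')}\in(0,1].$$
If $a=1$, offer $S'$. If $a<1$, offer $S'$ with probability $a$. With the remaining probability, apply the induction hypothesis to $(\mu-a\lambda P(S'))/(1-a)$. This vector lies between $0$ and $\lambda P(S')$ and has smaller support. □

**Proof of Lemma 2.** The seller records the state of the virtual process. Put $\mu_j=\sum_i\mu_{ij}(t)$. By (a) and Lemma 1, he can give an arriving customer a random offer set that produces the demand rates $\mu_j$ and contains only products with $\mu_j>0$. By (b), all components of these products are in stock.

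If she buys $j$, he uses good $i$ with probability $\mu_{ij}(t)/\mu_j$ and updates the state as for an accepted request. He generates all other jumps with private clocks. The recorded process has the same transition rates as the virtual process, and hence the same law. □

**Proof of Theorem 1.**

*(a) Upper bound.* Take $d$ goods with $c$ units each, and one product that contains all of them, with price 1 and demand rate $\nu$. Then $V^u\to cd$ as $\nu\to\infty$. An honest seller must stop at the first stock-out, so $V^*\le d(c-1)+1$. The ratio $(d(c-1)+1)/(cd)$ is the stated bound.

If $d=1$, the honesty constraint is vacuous and $\eta=1$. From now on let $d\ge2$, and let the shadow follow an optimal unrestricted policy. Then $V^u=\sum r_jx_{ij}$, and $x$ is feasible in (2).

*(b) Feasibility of the two-phase policy.* Reveal each $K_i$ one index at a time, as the shadow makes its sales. If an index has already been skipped, the next one is skipped with probability $\varepsilon$. If none has been skipped and $n$ indices remain, the next one is skipped with probability $\varepsilon/(1-(1-\varepsilon)^n)\ge\varepsilon$. In both cases the acceptance probability is at most $1-\varepsilon$, which offsets the speed $1/(1-\varepsilon)$.

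In the first phase, the accepted rates are therefore at most the rates of the shadow at normal speed. In the second phase they are at most $x_{ij}$. Lemma 1 gives condition (a) of Lemma 2.

The first phase accepts at most $Q_i-1$ requests for each good $i$, because $K_i\neq\emptyset$. The second phase accepts a request for product $j$ only if no component of $j$ has yet been requested in that phase. So condition (b) holds.

*(c) Revenue of the two-phase policy.* The sets $K_i$ are independent of the shadow. Each index belongs to $K_i$ with probability $\beta(Q_i)$, where
$$\beta(Q)=\frac{\varepsilon}{1-(1-\varepsilon)^Q}.$$
The first phase thus accepts $(1-\beta(Q_i))x_{ij}$ requests of type $(i,j)$ in expectation.

In the second phase, requests for each good arrive at rate at most $c$. A request made $u$ time units into the phase is accepted with probability at least $e^{-cdu}$. The expected number of accepted requests of type $(i,j)$ is at least
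$$\frac{c\,x_{ij}}{Q_i}\int_0^\varepsilon e^{-cdu}\,du=\frac{x_{ij}}{2dQ_i}.$$
It remains to show that
$$f(Q):=\beta(Q)-\frac1{2dQ}\le\frac1c-\frac1{8cd}\qquad\text{for all }Q\ge c. \tag{3}$$

For $z>0$, the inequalities $e^z\ge1+z$ and $\coth z\le1/z+z/3$ give
$$\frac1{1-e^{-z}}\le\frac1z+\min\Big\{1,\ \frac12+\frac z{12}\Big\}.$$
We apply this with $z=\varepsilon Q$, using $\beta(Q)\le\varepsilon/(1-e^{-\varepsilon Q})$.

If $Q\ge2c$, then $f(Q)\le\frac1{2c}+\frac{\ln2}{cd}$. This implies (3), because $\ln2+\frac18\le\frac d2$.

If $c\le Q\le2c$, then
$$f(Q)\le\Big(1-\frac1{2d}\Big)\frac1Q+\frac\varepsilon2+\frac{\varepsilon^2Q}{12}.$$
The right side decreases on $[c,2c]$, since $\varepsilon Q\le\ln2$ there. At $Q=c$ it is at most
$$\frac1c-\frac1{cd}\Big(\frac12-\frac{\ln2}2-\frac{(\ln2)^2}{24}\Big).$$
The expression in parentheses exceeds $0.133$, which proves (3).

*(d) The case $c=1$.* Run the shadow at normal speed and color its sales as they occur. A sale of product $j$ receives the smallest color in $\{1,\dots,d\}$ not carried by an earlier sale that emptied a good of $A_j$ in the shadow. The good used by the current sale is not yet empty, so at most $d-1$ colors are excluded.

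Draw one color uniformly in advance and accept exactly the sales of that color. Condition (a) of Lemma 2 follows from Lemma 1.

For condition (b), suppose that good $h$ has had $Q_h$ accepted requests. Then the sale that emptied $h$ in the shadow has the chosen color. No later sale of a product containing $h$ receives that color, so (b) holds. Every sale is accepted with probability $1/d$, and hence $V^*\ge V^u/d$. □

**Proof of Proposition 1.** Lemmas 1 and 2 remain valid when $\mathcal D$ depends on time. Part (d) above does not use time-homogeneity, so parts (a) and (d) give $\tilde\eta(1,d)=1/d$.

For general $c$, run the shadow at normal speed and skip one uniformly chosen index in $\{1,\dots,Q_i\}$ for each good $i$. No good sells out, and each sale is accepted with probability at least $1-1/c$. Thus $\tilde\eta(c,d)\ge1-1/c$.

For the upper bound, let $c\ge2$. Take a complete $B$-ary tree with levels $0,\dots,H-1$ and one good of $c$ units at each node. A node at level $\ell$ has a product with price $B^{-\ell}$, consisting of its own good and its parent's good, if any. This product has independent demand of rate $\nu$ during $(\ell/H,(\ell+1)/H]$ and none at other times. By fulfilling each product with the node's own good, an unrestricted seller earns an amount tending to $cH$ as $\nu\to\infty$.

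Now consider an honest policy. A unit at level $\ell$ earns at most $B^{-\ell-1}$ if it fulfills a child's product. All such sales together earn at most $cH/B$.

Call the other sales *own sales*. A uniformly random root-to-leaf path contains a given node at level $\ell$ with probability $B^{-\ell}$. So the revenue from own sales is the average number of own sales along such a path.

If a node makes $c$ own sales, its good is gone before its children's demand begins, and they sell nothing. That node and the next node on the path then make $c\le2(c-1)$ own sales together. Every path therefore has at most $(c-1)H+1$ own sales, and
$$V^*\le(c-1)H+1+cH/B.$$
Let $\nu$, $B$ and $H$ tend to infinity. □

The remaining proofs use four facts about the Poisson distribution.

**Lemma 3.** *Let $s\ge0$ and $Q\ge c\ge1$ be integers.*

*(i) $\mathbb P(\Pi_s\ge s)\ge\frac12$ and $\mathbb P(\Pi_s\le s)\ge\frac12$.*

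*(ii) $\rho_Q\ge\rho_c+\frac12\big(\frac1c-\frac1Q\big)$.*

*(iii) If $c\ge2$, then $\mathbb P(\Pi_c\le c-2)\ge\frac18$.*

*(iv) $\mathbb P(\Pi_{Qt}\le Q-1)\ge e^{-t}$ for $0\le t\le1$.*

**Proof.** (i) A Poisson distribution with integer mean has that mean as a median (Choi, 1994).

(ii) Realize $\Pi_c$ and $\Pi_Q$ on one unit-rate Poisson process, so that $\mathbb E[\Pi_c/c\mid\Pi_Q]=\Pi_Q/Q$. By Jensen's inequality,
$$1-\rho_Q=\mathbb E\Big(\frac{\Pi_Q}Q-1+\frac1Q\Big)^+\le\mathbb E\Big(\frac{\Pi_c}c-1+\frac1Q\Big)^+\le1-\rho_c-\Big(\frac1c-\frac1Q\Big)\mathbb P(\Pi_c\ge c).$$
Now apply (i).

(iii) For $c=2,3,4$ the probabilities are $e^{-2}$, $4e^{-3}$ and $13e^{-4}$, all above $1/8$. For $c\ge5$, Stirling's bound gives $\mathbb P(\Pi_c=c-1)=\mathbb P(\Pi_c=c)\le(2\pi c)^{-1/2}$. By (i), the probability is at least $\frac12-2(10\pi)^{-1/2}>\frac18$.

(iv) This is a classical bound for distributions with increasing failure rate (Barlow and Proschan, 1965). The left side equals $\bar F(t)=\mathbb P(X>t)$ for an Erlang variable $X$ with mean 1, and $\ln\bar F$ is concave. Since $\bar F(X)$ is uniform, Jensen's inequality gives $\ln\bar F(1)\ge\mathbb E\ln\bar F(X)=-1$. Concavity and $\ln\bar F(0)=0$ complete the proof. □

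**Proof of Proposition 2.** The accepted rates are at most $x_{ij}$, and a request is accepted only if all components of its product are in stock. So Lemmas 1 and 2 apply.

At most $Q_h-1$ requests for good $h$ are accepted before $\tau_h$. Hence $h$ is out of stock at time $t$ with probability at most $Q_h(t-\tau_h)^+$. By a union bound, a request of type $(i,j)$ at time $t$ is accepted with probability at least
$$\mathbb P(N_i(t)\le Q_i-2)+\mathbb I_{\{t\ge\tau_i\}}\,\mathbb P(N_i(t)\ge Q_i-1)-\sum_{h\in A_j}Q_h(t-\tau_h)^+.$$

We integrate the three terms over $[0,1]$.

- The first gives $\mathbb E[\min\{N_i(1),Q_i-1\}]/Q_i=\rho_{Q_i}$.
- For $t\ge\tau_i$, the mean of $N_i(t)$ is at least $Q_i-1$. By Lemma 3(i), the second term gives at least $1/(4dQ_i)$.
- The sum gives $\sum_{h\in A_j}1/(8d^2Q_h)\le1/(8cd)$.

Lemma 3(ii) implies $\rho_{Q_i}+\frac1{4dQ_i}\ge\rho_c+\frac1{4cd}$. The expected number of accepted requests of type $(i,j)$ is therefore at least $(\rho_c+\frac1{8cd})x_{ij}$. Multiply by $r_j$ and sum. □

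**Proof of Proposition 3.** Fulfilling the product of each good $i$ with $i$ itself shows that $R^*\ge cLH$.

Fix an honest policy. Call a sale of the product of good $i$ an *own sale* if it is fulfilled with $i$. Every other sale uses a unit from some level $\ell$ for a product at a deeper level, and earns at most $B^{-\ell-1}$. Level $\ell$ holds $cLB^\ell$ units, so these other sales earn at most $cLH/B$ in total.

At any time, call a node

- *hit* if one of its goods is sold out;
- *closed* if one of its eight nearest proper ancestors is hit;
- *active* if it is hit and not closed.

A closed node stays closed, and its products cannot be offered. Let $a_\ell(t)$ and $b_\ell(t)$ be the expected fractions of nodes at level $\ell$ that are active and closed at time $t$. Let $N_i$ now count the customers who want the product of good $i$, whether or not it is offered. These are independent Poisson processes of rate $c$.

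*Step 1: own sales in one node.* Let good $i$ belong to node $v$, and let $n_i$ be the number of its customers who arrive before $v$ closes. Let $Z_i$ indicate that an own sale empties $i$. The number of own sales of $i$ is at most $n_i$, and it is at most $c-1$ unless $Z_i=1$. It is therefore at most $\min\{n_i,c-1\}+Z_i$.

Now $\min\{n_i,c-1\}$ equals $\min\{N_i(1),c-1\}$ minus the number of the first $c-1$ customers who find $v$ closed. The compensation formula for Poisson processes gives
$$\mathbb E\min\{n_i,c-1\}=c\rho_c-c\int_0^1\mathbb P\big(v\text{ is closed at }t,\ N_i(t)\le c-2\big)\,dt. \tag{4}$$

An own sale that empties a good of $v$ occurs while $v$ is not closed. Apart from at most one such sale, $v$ is already hit, so the customer finds it active. Customers of $v$ arrive at rate $cL$, and hence
$$\mathbb E\sum_{i\in v}Z_i\le1+cL\int_0^1\mathbb P(v\text{ is active at }t)\,dt. \tag{5}$$

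*Step 2: closed nodes lose demand.* Let $p_\ell(t)$ be the average of the probability in (4) over the goods at level $\ell$. We claim that
$$p_\ell(t)\ge\frac{b_\ell(t)}8-\frac1{2\sqrt B}. \tag{6}$$
This is trivial for $\ell=0$.

For $\ell\ge1$, fix a node $u$ at level $\ell-1$. Its children are either all closed or all not closed. Let $C$ indicate that they are closed at time $t$. Let $\phi$ be the fraction of their $BL$ goods with $N_i(1)\le c-2$. Then $\phi$ has mean $q=\mathbb P(\Pi_c\le c-2)\ge\frac18$ by Lemma 3(iii), and variance at most $1/(4B)$.

Among these goods, the fraction for which the event in (4) occurs is at least $C\phi\ge Cq-|\phi-q|$. This holds on every sample path, however $C$ depends on the demand. Taking expectations and averaging over $u$ proves (6).

*Step 3: closed nodes outnumber active nodes.* Fix a time and a root-to-leaf path. The eight nodes that follow an active node on the path are closed, and so are not active. These blocks of closed nodes are disjoint, and at most one of them is cut short by the end of the path. The path therefore has at least $8(k-1)$ closed nodes if it has $k$ active ones. Averaging over paths and taking expectations gives
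$$\sum_{\ell}\Big(a_\ell(t)-\frac{b_\ell(t)}8\Big)\le1. \tag{7}$$

*Step 4: total revenue.* Level $\ell$ has $B^\ell$ nodes and price $B^{-\ell}$. By (4) and (5), the expected revenue from own sales is at most
$$\sum_{\ell=0}^{H-1}\Big(cL\rho_c+1+cL\int_0^1\big(a_\ell(t)-p_\ell(t)\big)\,dt\Big).$$
By (6) and (7), this is at most
$$cLH\rho_c+H+cL+\frac{cLH}{2\sqrt B}.$$
Add $cLH/B$ for the other sales and divide by $cLH$. □

**Proof of Theorem 2.** The lower bound is Proposition 2.

*The case $c=1$.* Take the instance from part (a) of the proof of Theorem 1 with $\nu=d$. It has $R^*=d$ and $V^*=1-e^{-d}$.

Conversely, for any instance, generate requests as in Definition 2. Accept a request of type $(i,j)$ at time $t$ if and only if $N_h(t-)\le Q_h-1$ for all $h\in A_j$. Lemmas 1 and 2 apply. The processes $N_h$ are independent, so by Lemma 3(iv) the acceptance probability is at least $e^{-dt}$. Integrating gives $V^*\ge R^*(1-e^{-d})/d$.

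Hence $\gamma(1,d)=(1-e^{-d})/d$. Since $\rho_1=0$, the stated upper bound also holds for $c=1$.

*The upper bound for $c\ge2$.* If $d\le8$, take one good with $c$ units, price 1 and demand rate $c$. Then
$$\frac{V^*}{R^*}=\frac{\mathbb E\min\{\Pi_c,c\}}c\le\rho_c+\frac1c\le\rho_c+\frac8{cd}.$$
If $d\ge9$, take the tree instance with $L=\lfloor(d-1)/8\rfloor$. Then $8L+1\le d$ and $L\ge d/16$. Letting $B,H\to\infty$ in Proposition 3 gives $\gamma(c,d)\le\rho_c+16/(cd)$. □

**Proof of Theorem 3.** For a directed graph $G=(W,E)$, let $\alpha(G)$ be the largest size of a vertex set that induces an acyclic subgraph. We use the following consequence of Theorem 1.1 of Svensson (2013). Under the Unique Games Conjecture, for every fixed $\xi\in(0,1/2)$, it is NP-hard to distinguish $\alpha(G)\ge(1-\xi)|W|$ from $\alpha(G)\le\xi|W|$.

Let $M=\lceil1/\xi\rceil$. Create $m=M|W|$ goods $(v,a)$, for $v\in W$ and $1\le a\le M$, with $c$ units each. For each good $(v,a)$, create a product with components
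$$\{(v,a)\}\cup\{(u,b):(v,u)\in E,\ 1\le b\le M\}.$$
We call it a product of $v$. It has price 1 and independent demand of rate $\nu=cm\lceil\ln(1/\xi)\rceil$. We claim that
$$(1-\xi)\big[(c-1)m+M\alpha(G)\big]\le V^*\le(c-1)m+M\alpha(G)+|W|. \tag{8}$$

*Lower bound in (8).* Plan the following sales, fulfilling the product of each good with that good. First sell $c-1$ units of every good. Then go through a largest acyclic set in topological order, with $v$ before $u$ whenever $(v,u)\in E$, and sell the last units of the goods of each vertex. At every planned sale, all components of the product are in stock. This remains true if some earlier planned sales do not occur.

Give each planned sale its own time slot of length $1/(cm)$. During the slot, offer only that product, until it sells once. The sale occurs with probability $1-e^{-\nu/(cm)}\ge1-\xi$.

*Upper bound in (8).* On any sample path, the revenue is at most $(c-1)m$ plus the number of sales that empty a good. Consider the emptying sales made through the products of a vertex $v$. If one of them empties a good $(u,b)$ with $(v,u)\in E$, all products of $v$ are withdrawn, so it is the last of them. Every other one empties a good of $v$ itself. There are therefore at most $M+1$ such sales.

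Let $U$ be the set of vertices whose products make at least two emptying sales. The total number of emptying sales is at most $M|U|+|W|$.

For $v\in U$, let $s_v$ be the time of the first emptying sale through its products. This sale is not the last, so it empties a good of $v$, and $(v,v)\notin E$. If $u,v\in U$ and $(v,u)\in E$, then no product of $v$ can be offered after time $s_u$, so $s_v<s_u$. Hence $U$ induces an acyclic subgraph and $|U|\le\alpha(G)$. This proves (8).

In Svensson's two cases, (8) gives $V^*/m\ge(1-\xi)(c-\xi)$ and $V^*/m\le c-1+2\xi$, respectively. The ratio of the second bound to the first tends to $1-1/c$ as $\xi\to0$. For sufficiently small $\xi$, a number in $[(1-1/c+\delta)V^*,V^*]$ therefore distinguishes the two cases. □
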